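# Merging Error and Activation Bounds for Layer-Wise SVD Truncation: A One-Inequality Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Truncating the singular value decomposition (SVD) of each weight matrix is a common way to compress a neural network. Guo and Yu bounded the resulting output error for bias-free feed-forward networks whose activations are Lipschitz and vanish at zero. The known routes to this bound derive an error recurrence, bound the hidden activations by a second induction, and then combine the two. We replace these steps with one inequality: a weighted sum of the squared error and the squared activation norm grows, at each layer, by at most the square of that layer's Lipschitz bound. The proof uses only the Lipschitz hypothesis and the definition of the truncated SVD, and it gives the theorem at full strength. Changing the weight gives a further result for the same networks. If every discarded singular value is at most a fraction $\delta<1$ of the largest one in its layer, the sum over layers in the bound can be replaced by $\delta/\sqrt{1-\delta^2}$. Depth then enters only through the product of the layers' Lipschitz bounds.

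## 1 Introduction

Low-rank compression requires a rank for every layer, and an error bound tells us which ranks are safe. Consider an $L$-layer bias-free feed-forward network whose $l$-th activation is $\rho_l$-Lipschitz and vanishes at zero. Suppose layer $l$ keeps the top $k^l$ of its singular values $\sigma_1^l\ge\sigma_2^l\ge\cdots$, where $\sigma_1^l>0$. The main theorem of [Guo and Yu, 2025, Theorem 1] compares the original output $X^L$ and the compressed output $X_k^L$ on an input $X^0$:

$$
\|X^L-X_k^L\|_2\le\Big(\prod_{l=1}^L\rho_l\sigma_1^l\Big)\Big(\sum_{l=1}^L\frac{\sigma^l_{k^l+1}}{\sigma_1^l}\Big)\|X^0\|_2. \tag{1}
$$

Their loss guarantees and their rank selection rule rest on this inequality.

The proceedings version states (1) without proof, but several standard arguments supply one. Each treats two quantities separately: the error between the two networks, and the size of the activations, which controls how much new error a truncation creates. We follow a single quantity that contains both. Under the assumptions above, our contributions are as follows.

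- We prove (1) by one inequality per layer, with no auxiliary lemma, no separate bound on the activations, and no inhomogeneous recurrence to solve (Theorem 1).
- We deduce the classification and regression guarantees of Guo and Yu for bounded inputs, with $\sqrt L$ in place of $L$ in the truncation threshold (Theorems 2 and 3).
- We show that, when all the ratios in (1) are at most $\delta<1$, the same computation replaces their sum by $\delta/\sqrt{1-\delta^2}$ (Theorem 4). At no depth can this factor be lowered below $\delta$.

## 2 Related Work

### 2.1 Perturbation Bounds

[Bartlett *et al.*, 2017] propagated errors through a network by inserting an intermediate vector at each layer and applying the triangle inequality. [Neyshabur *et al.*, 2018, Lemma 2] combined such a recurrence with a bound on the activations. For ReLU networks and small perturbations, they obtained the form (1) with an extra factor $e$. Truncation does not increase spectral norms, so their argument adapts to give (1) exactly. [Golowich *et al.*, 2018] bounded the effect of replacing one layer by its rank-one truncation. Replacing the layers one at a time and adding the effects is a second route to (1).

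### 2.2 Quadratic Estimates

The closest work is [Yaguchi *et al.*, 2021, Proposition 2]. For 1-Lipschitz activations, they propagated *squared* truncation errors, which is possible because the kept and discarded parts of an SVD are orthogonal. We use the same orthogonality. Their estimate is stated in terms of layer errors that depend on the hidden activations. Bounding those activations by the usual induction gives the root-sum-of-squares form in our Theorem 1, so we do not claim that form as new.

Following one quadratic function of two trajectories is an idea from control theory. It underlies storage functions [Willems, 1972] and error bounds for balanced truncation [Sandberg and Rantzer, 2004]. [Drummond *et al.*, 2021] used quadratic constraints to compute error certificates for reduced networks. Our contribution is an explicit function that settles (1) in one step. It also yields Theorem 4, which we have not found in earlier work.

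Table 1 lists what each route needs in order to reach (1). The earlier arguments are elementary too. Ours is simpler because it dispenses with two of their three stages.

| Approach | One-Layer Step | Separate Activation Bound | Assembly Over Layers |
|---|---|---|---|
| [Bartlett *et al.*, 2017; Neyshabur *et al.*, 2018] | Triangle inequality | Needed | Unroll, substitute, and sum |
| [Golowich *et al.*, 2018] | Replace one layer and bound the later ones | Needed | Sum over $L$ replacements |
| [Yaguchi *et al.*, 2021] | Orthogonality | Needed | Unroll, substitute, and sum |
| Ours | Orthogonality | Not needed | Multiply the layer factors |

Table 1: Steps required when each method is used to prove (1).

## 3 Preliminaries

### 3.1 Problem Formulation

All norms are Euclidean. Layer $l\in\{1,\dots,L\}$ has a nonzero weight matrix $W^l\in\mathbb R^{d_l\times d_{l-1}}$ and an activation $a^l:\mathbb R^{d_l}\to\mathbb R^{d_l}$ satisfying

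$$
\|a^l(u)-a^l(v)\|\le\rho_l\|u-v\|\quad\text{for all }u,v,\qquad a^l(0)=0. \tag{2}
$$

The activation may act coordinate-wise, but it need not. Let $W_k^l$ be the SVD truncation of $W^l$ that keeps $k^l$ singular values, where $0\le k^l\le d_{l-1}$. From a common input $X_k^0=X^0$, the two networks compute

$$
X^l=a^l(W^lX^{l-1}),\qquad X_k^l=a^l(W_k^lX_k^{l-1}).
$$

Given samples $(X_i^0,y_i)_{i=1}^R$ and a loss $g$, the empirical losses are $\mathcal L=\frac1R\sum_i g(X_i^L,y_i)$ and $\mathcal L_k=\frac1R\sum_i g(X_{i,k}^L,y_i)$.

### 3.2 Truncated SVD

An SVD of $W\in\mathbb R^{m\times n}$ provides an orthonormal basis $v_1,\dots,v_n$ of $\mathbb R^n$ whose images $Wv_i$ are pairwise orthogonal, with lengths $\sigma_1\ge\dots\ge\sigma_n\ge0$. The truncation $W_k$ agrees with $W$ on $v_1,\dots,v_k$ and sends the other basis vectors to zero. We put $\sigma_{n+1}=0$ and abbreviate

$$
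\delta_l=\frac{\sigma^l_{k^l+1}}{\sigma_1^l},\qquad K=\prod_{l=1}^L\rho_l\sigma_1^l .
$$

## 4 Our Approach

### 4.1 Output and Loss Error Bounds from One Inequality

We add to the squared error a reserve, proportional to the squared activation norm, which pays for the truncations still to come. At the input there is only reserve, and at the output there is only error.

**Theorem 1** (Output error under layer-wise truncation). *For the networks of Section 3.1, with activations satisfying (2), every input and every choice of ranks give*

$$
\|X^L-X_k^L\|\le K\Big(\sum_{l=1}^L\delta_l^2\Big)^{1/2}\|X^0\|\le K\Big(\sum_{l=1}^L\delta_l\Big)\|X^0\|.
$$

*In particular, (1) holds.*

*Proof.* For $0\le l\le L$, put

$$
t_l=\sum_{j>l}\delta_j^2,\qquad E_l=\|X^l-X_k^l\|^2+t_l\|X^l\|^2 .
$$

Fix $l\ge1$ and omit the layer index from $W$, $k$ and $\sigma_i$. Let $x=X^{l-1}$ and $z=X_k^{l-1}$ have coordinates $x_i$ and $z_i$ in the basis $(v_i)$ of this layer. By (2), then the orthogonality of the $Wv_i$, and then the ordering of the $\sigma_i$,

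$$
\begin{aligned}
E_l&\le\rho_l^2\Big(\|Wx-W_kz\|^2+t_l\|Wx\|^2\Big)\\
&=\rho_l^2\Big(\sum_{i\le k}\sigma_i^2(x_i-z_i)^2+\sum_{i>k}\sigma_i^2x_i^2+t_l\sum_i\sigma_i^2x_i^2\Big)\\
&\le(\rho_l\sigma_1)^2\Big(\|x-z\|^2+\delta_l^2\|x\|^2+t_l\|x\|^2\Big)=(\rho_l\sigma_1)^2E_{l-1}.
\end{aligned}\tag{3}
$$

Hence $E_L\le K^2E_0$. Since $E_L=\|X^L-X_k^L\|^2$ and $E_0=\big(\sum_l\delta_l^2\big)\|X^0\|^2$, this is the first inequality. The second holds because every $\delta_l\ge0$. ∎

This completes the proof of the main theorem. We next derive the two loss guarantees. In both, we assume that $\|X_i^0\|\le B$ for every sample, that $BK>0$, and that $\epsilon>0$.

**Theorem 2** (Loss error in classification). *In the setting of Theorem 1, let each label be a probability vector, for example a one-hot vector, and let $g(u,y)=-y^T\log\operatorname{softmax}(u)$. If $\delta_l<\epsilon/(\sqrt{2L}\,BK)$ for all $l$, then $|\mathcal L-\mathcal L_k|<\epsilon$.*

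**Theorem 3** (Loss error in regression). *In the setting of Theorem 1, let $g(u,y)=\|u-y\|$. If $\delta_l<\epsilon/(\sqrt L\,BK)$ for all $l$, then $|\mathcal L-\mathcal L_k|<\epsilon$.*

*Proof of Theorems 2 and 3.* The regression loss is 1-Lipschitz in $u$. The classification loss equals $\log\sum_je^{u_j}-y^Tu$, so its gradient is $p-y$, where $p=\operatorname{softmax}(u)$. Both $p$ and $y$ are probability vectors, so $\|p-y\|^2\le\|p\|^2+\|y\|^2\le2$. Thus $g$ is $c$-Lipschitz in $u$, with $c=\sqrt2$ for classification and $c=1$ for regression. Averaging over the samples gives

$$
|\mathcal L-\mathcal L_k|\le c\max_i\|X_i^L-X_{i,k}^L\|. \tag{4}
$$

By Theorem 1, the right side is at most $cBK\big(\sum_l\delta_l^2\big)^{1/2}$, which is less than $\epsilon$. ∎

The thresholds in [Guo and Yu, 2025, Theorems 2 and 3] are smaller by a factor of $\sqrt L$, so both of those results follow.

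### 4.2 Rank Selection with a Common Threshold

The rank selection rule of Guo and Yu applies one threshold $\delta$ to all layers. In that case, the reserve can have a constant weight. A truncation creates error only from directions that the original layer shrinks, and this shrinkage pays for the error. A separate worst-case bound on $\|X^l\|$ loses this information, whereas $E_l$ keeps it.

**Theorem 4** (Error bounds without a sum over layers). *In the setting of Theorem 1, suppose that $\delta_l\le\delta<1$ for all $l$. Then*

$$
\|X^L-X_k^L\|\le K\frac{\delta}{\sqrt{1-\delta^2}}\|X^0\|.
$$

*Consequently, Theorem 2 (with $c=\sqrt2$) and Theorem 3 (with $c=1$) also hold with the threshold $\epsilon/\sqrt{c^2B^2K^2+\epsilon^2}$.*

*Proof.* Define $E_l$ with the constant weight $t_l=t=\delta^2/(1-\delta^2)$, which satisfies $\delta^2(1+t)=t$. The first two lines of (3) hold for any nonnegative weight. In the second line, an index $i\le k$ contributes at most $\sigma_1^2\big((x_i-z_i)^2+tx_i^2\big)$ to the bracket. An index $i>k$ contributes

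$$
\sigma_i^2(1+t)x_i^2\le\sigma_1^2\delta^2(1+t)x_i^2=\sigma_1^2\,t\,x_i^2 .
$$

So again $E_l\le(\rho_l\sigma_1^l)^2E_{l-1}$, and therefore

$$
\|X^L-X_k^L\|^2\le E_L\le K^2E_0=K^2t\|X^0\|^2 .
$$

For the loss bounds, take $\delta=\max_l\delta_l$. The condition $\delta<\epsilon/\sqrt{c^2B^2K^2+\epsilon^2}$ gives $\delta<1$ and $cBK\delta/\sqrt{1-\delta^2}<\epsilon$. Now apply (4). ∎

## 5 Evaluation of the Bounds

We compare the bounds on a network whose error is known exactly. Fix $0<\delta<1$, use identity or ReLU activations on $\mathbb R^2$, and keep rank one in every layer. Let

$$
W^1=\begin{pmatrix}0&\delta\\1&0\end{pmatrix},\qquad
W^l=\begin{pmatrix}1&0\\0&\delta\end{pmatrix}\ \ (l\ge2),\qquad
X^0=\begin{pmatrix}0\\1\end{pmatrix}.
$$

Then $K=1$ and every $\delta_l$ equals $\delta$. For all $l\ge1$, we have $X^l=(\delta,0)^T$ and $X_k^l=0$, so the output error is $\delta$. Hence, at every depth, Theorem 4 is optimal up to the factor $1/\sqrt{1-\delta^2}$. Table 2 gives the values.

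| Quantity | General Value | $L=56$, $\delta=0.1$ |
|---|---|---|
| Bound (1) | $L\delta$ | 5.6 |
| Theorem 1 | $\sqrt L\,\delta$ | 0.7483 |
| Theorem 4 | $\delta/\sqrt{1-\delta^2}$ | 0.1005 |
| Exact error | $\delta$ | 0.1 |

Table 2: The bounds and the exact error for the example.

## 6 Final Remarks

We have proved the output error bound of Guo and Yu, under its original hypotheses, from the single inequality (3). Keeping the error and the activation norm in one quantity removes the second induction and the unrolling of the error recurrence. Under a common threshold $\delta<1$, it also removes the sum over layers. As in the original theorem, the bounds concern bias-free feed-forward networks, and the product $K$ can still grow exponentially with depth.

## Ethical Statement

This work is purely mathematical and uses no data or human subjects.
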